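# A Short Proof of the High-Dimensional Classification Threshold for Weighted DWD

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao, Zhang, Liu, Todd and Marron (2008) determined when weighted Distance-Weighted Discrimination (DWD) labels a new observation correctly, as the dimension $d$ grows and the sample sizes stay fixed. We give a short, self-contained proof of their theorem. An algebraic identity writes the DWD objective as a constant plus terms that measure the departure from an explicit centroid rule. In high dimensions these terms are nonnegative, and they nearly vanish at the centroid rule. They must therefore nearly vanish at the optimum. This one comparison controls the direction, the intercept and the slack variables together. The only probabilistic tool is Chebyshev's inequality.

**Key Words and Phrases:** Centroid rule; Distance-Weighted Discrimination; Geometric representation; High dimension, low sample size data; Unbalanced data.

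## 1 Introduction

Distance-Weighted Discrimination (Marron, Todd and Ahn 2007) selects a hyperplane by minimizing a sum of reciprocal margins. Since every observation contributes, the larger class drives the hyperplane toward the smaller one. Qiao et al. (2008, 2010) corrected this with class weights and studied the resulting rule for high dimension, low sample size (HDLSS) data. Their main asymptotic result, Theorem 4 of the 2008 paper, gives a threshold for the distance between the population means. Above it, new points from both classes are labeled correctly with probability tending to one. Below it, one class is lost.

Their proof first shows that the two samples approach regular simplices, extending Hall, Marron and Neeman (2005) and Ahn et al. (2007). It then takes two calculations from Hall et al. (2005): the position of the DWD hyperplane between exact simplices, and the projection of a new point onto the line through their centroids. The passage from exact simplices to the optimizer for the observed data is left implicit, as is the role of the slack variables.

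A later line of work treats the optimizer through the dual program. For the Support Vector Machine, Nakayama, Yata and Aoshima (2017) and Nakayama (2026) approximate the dual, solve the approximate problem, show that the multipliers converge, and recover the classifier from them. Egashira, Yata and Aoshima (2021) obtained corresponding consistency and bias results for DWD and weighted DWD. The asymptotic agreement of the DWD and mean difference directions was also studied by Bolivar-Cime and Marron (2013). These last two papers are cited from memory, without a line-by-line comparison of proofs.

What we offer is a simpler proof of a known theorem. It needs no limiting optimization problem, optimality conditions, continuity theorem for minimizers or simplex geometry. Their place is taken by an identity that holds for the observed data (Lemma 1).

Three ingredients are borrowed. The centroid rule and its cut-off ratio are those of Hall et al. (2005), as weighted by Qiao et al. (2008), and the identity can be viewed as the convexity argument for exact simplices with its remainder kept. The moment bounds in Lemma 2 are standard; see Aoshima and Yata (2014) and Nakayama et al. (2017). Locating a minimizer by comparing its objective value with that of a candidate is a familiar device in M-estimation.

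Section 2 presents the identity. Section 3 states the asymptotic results, and Section 4 concludes. The lemmas, the theorem and its corollary are proved in the Appendix, without appeal to any result of the papers above.

## 2 Weighted DWD

### 2.1 The Optimization Problem

Let $x_1,\dots,x_n\in\mathbb R^d$ have labels $y_i\in\{\pm1\}$. The classes have sizes $n_+,n_-\ge1$ and weights $w_+,w_->0$. A class quantity with subscript $i$ refers to the class of $x_i$, so that $n_i=n_+$ and $w_i=w_+$ when $y_i=+1$. Given $C>0$, weighted DWD minimizes

$$
F(\omega,b,\xi)=\sum_{i=1}^n w_i\Big(\frac1{r_i}+C\xi_i\Big),\qquad r_i=y_i(\omega^Tx_i+b)+\xi_i, \tag{1}
$$

subject to $\|\omega\|=1$, $r_i>0$ and $\xi_i\ge0$. The sublevel sets of $F$ are compact, so the minimum is attained. We write $(\hat\omega,\hat b,\hat\xi)$ for any minimizer. A point $x$ is classified by the sign of $\hat f(x)=\hat\omega^Tx+\hat b$.

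### 2.2 An Equivalent Objective

Let $m_+$ and $m_-$ be the class centroids. Put $D=\|m_+-m_-\|$ and

$$
A=\sqrt{n_+w_+}+\sqrt{n_-w_-},\qquad p_\pm=\frac{\sqrt{n_\pm w_\pm}}{A},\qquad \rho_\pm=p_\pm D .
$$

Note that $p_++p_-=1$. When $D>0$, define the *centroid rule*

$$
g(x)=u^T(x-p_-m_+-p_+m_-),\qquad u=\frac{m_+-m_-}{D}. \tag{2}
$$

Its hyperplane is perpendicular to the segment joining the centroids, at distance $\rho_+$ from $m_+$ and $\rho_-$ from $m_-$.

**LEMMA 1** *If $D>0$, then at every feasible point of (1) we have $F=(A/D)^2(D+G)$, where*

$$
G=\frac D2\|\omega-u\|^2+\sum_{i=1}^n\frac1{n_i}\left\{\frac{(r_i-\rho_i)^2}{r_i}+(C\rho_i^2-1)\,\xi_i\right\}. \tag{3}
$$

Weighted DWD therefore minimizes $G$. Once $C\rho_\pm^2>1$, every term of $G$ is a penalty: for turning away from $u$, for a margin different from $\rho_i$, or for using slack. Although the proof does not need this fact, $(A/D)^2G$ is then the duality gap for the weighted form of the dual in Marron et al. (2007), at the multipliers $w_i/\rho_i^2$.

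## 3 HDLSS Asymptotics for Weighted DWD

From now on $d\to\infty$, while $n_\pm$, $w_\pm$ and $C$ are fixed. Limits of random quantities are in probability. The populations have means $\theta_\pm$ and covariance matrices $\Sigma_\pm$, which depend on $d$. Let $X_0^+$ and $X_0^-$ be new observations from the two populations. All $n+2$ observations are independent.

**Assumption 1**

- *In each population, an observation has the form $\theta+\sum_{k=1}^d\sqrt{\lambda_k}\,z_kv_k$, where $\lambda_k$ and $v_k$ are the eigenvalues and orthonormal eigenvectors of $\Sigma$. The $z_k$ are independent, with mean $0$, variance $1$ and $Ez_k^4\le M$ for a constant $M$.*
- *$\operatorname{tr}(\Sigma_\pm^2)/(\operatorname{tr}\Sigma_\pm)^2\to0$.*
- *$\operatorname{tr}\Sigma_+/d\to\sigma^2$, $\operatorname{tr}\Sigma_-/d\to\tau^2$ and $\|\theta_+-\theta_-\|^2/d\to\mu^2$, for finite $\sigma,\tau,\mu\ge0$.*

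These are the conditions of Qiao et al. (2008), with the fourth moment bound placed on the $z_k$ as in their proofs (see Section 3.4). We use the abbreviations

$$
s_+=\frac{\sigma^2}{n_+},\qquad s_-=\frac{\tau^2}{n_-},\qquad L=(\mu^2+s_++s_-)^{1/2}.
$$

### 3.1 Geometric Representation on a Line

Only one projection of the data is needed, namely

$$
h(x)=\frac1d\,(m_+-m_-)^T(x-\theta_-).
$$

Call $e=(x-Ex)/\sqrt d$ the *error* of an observation $x$.

**LEMMA 2** *Let Assumption 1 hold, and let $e$ be the error of any observation. Let $v$ be either the error of another observation or a nonrandom vector whose length is bounded in $d$. Then*

$$
\|e\|^2\to\sigma^2\ \text{or}\ \tau^2\ \text{according to the class},\qquad v^Te\to0. \tag{4}
$$

*Consequently $h$ has the following limits.*

| $x$ | negative training point | $X_0^-$ | $X_0^+$ | positive training point |
|---|:-:|:-:|:-:|:-:|
| limit of $h(x)$ | $-s_-$ | $0$ | $\mu^2$ | $\mu^2+s_+$ |

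The training data gather at the two ends of an interval, and the new points lie between these ends. The centroid rule divides the interval in a fixed ratio. It labels both new points correctly when its cut-off falls strictly between $0$ and $\mu^2$.

### 3.2 The Intercept and the Classification Threshold

Define

$$
T=\Big(\frac{n_-w_-}{n_+w_+}\Big)^{1/2}\frac{\sigma^2}{n_+}-\frac{\tau^2}{n_-}=\frac{p_-}{p_+}\,s_+-s_- .
$$

Parts 1–3 below are Theorem 4 of Qiao et al. (2008).

**THEOREM 1** *Let Assumption 1 hold, and name the classes so that $\sigma^2/(n_+^{3/2}w_+^{1/2})\ge\tau^2/(n_-^{3/2}w_-^{1/2})$, that is, $T\ge0$. With probability tending to one, weighted DWD*

1. *classifies $X_0^+$ correctly if $\mu^2>T$;*
2. *misclassifies $X_0^+$ if $\mu^2<T$;*
3. *classifies $X_0^-$ correctly if $\mu>0$.*

*More precisely, whenever $L>0$,*

$$
\|\hat\omega-u\|\to0,\qquad
\frac{\hat f(X_0^+)}{\sqrt d}\to\frac{p_+(\mu^2-T)}{L},\qquad
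\frac{\hat f(X_0^-)}{\sqrt d}\to-\frac{p_-\mu^2+p_+T}{L}. \tag{5}
$$

Standard DWD is the case $w_+=w_-$. A class may consist of a single point, and $\sigma$ or $\tau$ may be zero.

### 3.3 The Direction

The first limit in (5) also yields the angle in Theorem 5 of Qiao et al. (2008), both for the centroid direction and for the fitted direction.

**COROLLARY 1** *Let Assumption 1 hold, with $L>0$ and $\theta_+\ne\theta_-$. The angles that $u$ and $\hat\omega$ make with $\theta_+-\theta_-$ both converge to $\cos^{-1}(\mu/L)$.*

### 3.4 Remarks on the Conditions

Neither remark is used in the proofs.

**The penalty.** The proof uses $C$ only through the requirement that, for some $\eta>0$, $C\rho_\pm^2\ge1+\eta$ with probability tending to one. This holds for every fixed $C$, and for every data-dependent choice with $dC\to\infty$. The proof also applies unchanged to the problem without slack variables.

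**The fourth moments.** The assumption printed in Qiao et al. (2008) can be read as bounding the fourth moments of the coordinates of $x$, whereas their proof uses a bound for the $z_k$. The theorem is false under the first reading.

To see this, let $d$ run through powers of two. In both populations take the $v_k$ to be the normalized columns of a Hadamard matrix, with distinct eigenvalues tending uniformly to $1$. Let $z_k=\pm\sqrt d$ with probability $1/(2d)$ each, and $z_k=0$ otherwise. Put $\theta_-=0$ and $\theta_+=(\mu,\dots,\mu)^T$ with $\mu>0$. Each centered coordinate has fourth moment at most $4\max_k\lambda_k^2$.

With probability tending to $\exp(-n-2)$, every observation equals its mean. On this event $G$ vanishes at the centroid rule, so Lemma 1 gives $\hat f=g$ for large $d$, and $X_0^+=m_+$ is classified correctly. This contradicts part 2 when, for example, $n_+=1$, $n_-=2$, $w_+=w_-$ and $\mu^2<\sqrt2-1/2$.

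## 4 Conclusion

The threshold for weighted DWD follows from two elementary facts. Along the mean difference direction, each training class concentrates at one point. Whenever this happens and the penalty is large enough, identity (3) forces the DWD solution to be close to the centroid rule. The first fact is a second moment computation that does not involve DWD, and the second is deterministic.

## Appendix

**Proof of Lemma 1:**

By definition, $w_i=(A/D)^2\rho_i^2/n_i$. Since $\rho^2/r=2\rho-r+(r-\rho)^2/r$,

$$
\Big(\frac DA\Big)^2F=\sum_i\frac1{n_i}\left\{2\rho_i-r_i+\frac{(r_i-\rho_i)^2}{r_i}+C\rho_i^2\xi_i\right\}.
$$

A sum with coefficients $1/n_i$ is the sum of the two class averages. Hence $\sum_i\rho_i/n_i=D$, and the intercept cancels in

$$
\sum_i\frac{r_i}{n_i}=\omega^T(m_+-m_-)+\sum_i\frac{\xi_i}{n_i}
=D-\frac D2\|\omega-u\|^2+\sum_i\frac{\xi_i}{n_i}.
$$

The last step uses $\|\omega\|=\|u\|=1$. Substitution gives $(D/A)^2F=D+G$. ∎

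**Proof of Lemma 2:**

Let $\Sigma$ be the covariance matrix of the observation. By Assumption 1, $\varepsilon=\{\operatorname{tr}(\Sigma^2)\}^{1/2}/d\to0$. The variable $\|e\|^2=\sum_k\lambda_kz_k^2/d$ has mean $\operatorname{tr}\Sigma/d$ and variance at most $M\varepsilon^2$. Every eigenvalue of $\Sigma/d$ is at most $\varepsilon$, and $v$ is independent of $e$, so

$$
E(v^Te)^2=E(v^T\Sigma v)/d\le\varepsilon\,E\|v\|^2\to0.
$$

Chebyshev's inequality gives (4).

Put $\delta=(\theta_+-\theta_-)/\sqrt d$, and let $e_i$ be the error of $x_i$. For an observation $x$ with error $e$ and label $y$,

$$
h(x)=\Big(\delta+\sum_i\frac{y_ie_i}{n_i}\Big)^T\big(I[y=+1]\,\delta+e\big).
$$

By (4), all cross terms in this product tend to zero. What remains is $\|\delta\|^2\to\mu^2$, present when $y=+1$, and $y_i\|e_i\|^2/n_i\to y_is_i$, present when $x$ is the $i$th training observation. This gives the table. ∎

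**Proof of Theorem 1:**

In parts 1 and 3 we have $\mu>0$. In part 2 we have $T>0$, and so $s_+>0$. Thus $L>0$ in each case, and all three parts follow from the signs of the limits in (5). We prove (5).

*The centroid rule.* Since $h$ is affine, Lemma 2 gives $h(m_+)\to\mu^2+s_+$ and $h(m_-)\to-s_-$. Hence $D^2/d=h(m_+)-h(m_-)\to L^2$, and $\rho_i/\sqrt d\to p_iL>0$. By (2), for each of the $n+2$ observations,

$$
\frac{g(x)}{\sqrt d}=\frac{\sqrt d}{D}\big\{h(x)-p_-h(m_+)-p_+h(m_-)\big\}
=\frac{h(x)-(p_-\mu^2+p_+T)}{L}+o_p(1).
$$

The table now shows that $g(X_0^\pm)/\sqrt d$ have the limits in (5), and that $y_ig(x_i)/\sqrt d\to p_iL$. In particular,

$$
y_ig(x_i)=\rho_i+o_p(\sqrt d). \tag{6}
$$

*The comparison.* With probability tending to one, $D>0$, all $y_ig(x_i)>0$ and all $C\rho_i^2\ge2$. On this event the centroid rule with $\xi=0$ is feasible, and by (3) and (6) its value of $G$ is $o_p(\sqrt d)$. By Lemma 1, the value of $G$ at the minimizer is no larger. Every term of (3) is nonnegative, so each is $o_p(\sqrt d)$ at the minimizer. Writing $q_i=\hat r_i/\rho_i>0$, we obtain

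$$
\|\hat\omega-u\|\to0,\qquad q_i+q_i^{-1}-2\to0,\qquad \hat\xi_i=o_p(\sqrt d).
$$

The middle limit forces $q_i\to1$. Therefore $y_i\hat f(x_i)=\hat r_i-\hat\xi_i=\rho_i+o_p(\sqrt d)$, and (6) gives $\hat f(x_i)-g(x_i)=o_p(\sqrt d)$.

Finally, $\|X_0^\pm-x_1\|=O_p(\sqrt d)$ by (4) and the boundedness of $\|\delta\|$. Hence

$$
\hat f(X_0^\pm)-g(X_0^\pm)=\hat f(x_1)-g(x_1)+(\hat\omega-u)^T(X_0^\pm-x_1)=o_p(\sqrt d),
$$

which proves (5). ∎

**Proof of Corollary 1:**

Apply (4) with $v=\delta/\|\delta\|$. Then

$$
v^Tu=\frac{\sqrt d}{D}\Big(\|\delta\|+\sum_i\frac{y_i\,v^Te_i}{n_i}\Big)\to\frac\mu L .
$$

By (5), $v^T\hat\omega$ has the same limit. ∎
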